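# Agnostic metalearning: can more tasks make up for fewer examples per task?

Claude

*Autonomous unpublished manuscript*

## Abstract

A metalearner sees $t$ tasks with $n$ examples each and must choose a shared representation whose error is within $\varepsilon$ of the best. In the realizable case, $n$ can be independent of $\varepsilon$. In the agnostic case, existing distribution-free guarantees need $n$ of order $1/\varepsilon^2$, however many tasks are available. This leaves two questions: 1) can $n$ be polynomially smaller, and 2) how many tasks does that cost? We answer the first affirmatively for every VC class of task-specific classifiers. For VC dimension $k\ge2$, it suffices to have $\varepsilon^{-2k/(k+2)-o(1)}$ examples per task. For the second, consider linear representations into $\mathbb R^k$ followed by halfspaces, and let $\Delta=1/(n\varepsilon^2)$ be a fixed positive power of $1/\varepsilon$. We show that the optimal number of tasks is $\exp(\Delta^{\max\{1,k/2\}+o(1)})$. For $k\le2$ this holds down to $n=\varepsilon^{-1-o(1)}$, and no number of tasks suffices when $n=o(1/\varepsilon)$. For $k\ge3$ it holds for $n\ge\varepsilon^{-2k/(k+1)}$, and polynomially more than $1/\varepsilon$ examples per task are necessary.

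## 1 Introduction

Metalearning [3] uses data from related tasks to choose a representation on which future tasks can be solved by simple classifiers. In applications such as personalization, tasks are plentiful but each supplies few examples. It is therefore important to know how far the number of tasks $t$ can compensate for the number of examples per task $n$.

Several works study this question. The distribution-free bounds of [3, 15] need $n$ of order $1/\varepsilon^2$ for excess error $\varepsilon$, even as $t\to\infty$. Aliakbarpour et al. [1] asked how small $n$ can be. For linear maps into $\mathbb R^k$ followed by halfspaces, they showed that $k+2$ examples per task suffice in the realizable case, whereas their agnostic guarantee uses $\tilde O(k/\varepsilon^2)$. The realizable trade-off for empirical risk minimization was studied further in [2]. Whether the agnostic case admits a polynomial saving over $1/\varepsilon^2$ has remained open. The obstacle is bias: the best training error on a task can underestimate the best true error by order $1/\sqrt n$, and averaging over tasks does not remove this.

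This paper constructs an estimator of the best true error whose bias is polynomially smaller than $1/\sqrt n$, for every VC class and every distribution. The estimator takes very large values, so it must be averaged over many tasks. We then prove lower bounds showing that this cost is unavoidable.

Table 1 lists the results. Dimension two is a threshold. Up to it, the exponents are the same as for estimating the bias of a single coin per task. Above it, the exponent in the number of tasks is half the dimension.

**Table 1: Main results for $n=\lceil\varepsilon^{-\alpha}\rceil$ and $\Delta=\varepsilon^{\alpha-2}$. Earlier agnostic guarantees [1, 3, 15] need $\alpha\ge2$.**

| Task-specific classifiers | Range of $\alpha$ | Number of tasks |
|---|---|---|
| VC dimension at most $k$, $k\ge2$ | $\frac{2k}{k+2}<\alpha<2$ | $\log t\le\Delta^{k/2+o(1)}$ |
| Halfspaces in $\mathbb R^k$, $k\le2$ | $1<\alpha<2$ | $\log t=\Delta^{1+o(1)}$ |
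| | $\alpha<1$ | $t=\infty$ |
| Halfspaces in $\mathbb R^k$, $k\ge3$ | $\frac{2k}{k+1}\le\alpha<2$ | $\log t=\Delta^{k/2+o(1)}$ |
| | $\frac{2k}{k+2}<\alpha<\frac{2k}{k+1}$ | $\log t\le\Delta^{k/2+o(1)}$ |
| | $\alpha<\frac{3k}{2k+2}$ | $t=\infty$ |

We make three contributions: (1) an agnostic metalearner that uses polynomially fewer than $1/\varepsilon^2$ examples per task for every VC class; (2) a matching lower bound on the number of tasks for halfspaces in every dimension, in the ranges shown; and (3) a proof that $\varepsilon^{-1-o(1)}$ examples per task suffice for halfspaces exactly when $k\le2$.

Section 2 defines the problem, and Section 3 develops the estimator. Sections 4 and 5 give the upper and lower bounds. Section 6 discusses related techniques and the remaining gaps, and Section 7 concludes. Full proofs are in the appendices.

## 2 Preliminaries

**Notations.** We write $[N]=\{1,\dots,N\}$ and $Pu=\int u\,dP$. The Chebyshev polynomials are defined by $T_m(\cos\theta)=\cos m\theta$. The letters $c,C$ denote positive constants, and $\tilde O,\tilde\Omega$ hide powers of $\log(1/\varepsilon)$. Asymptotics are for $\varepsilon\to0$ with the classifier class and $\alpha$ fixed. We make the usual measurability assumptions of VC theory.

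### 2.1 Problem setting

We follow [1]. Let $\mathcal H$ be a class of representations $h:\mathcal X\to\mathcal Z$, and let $\mathcal F$ be a class of classifiers $f:\mathcal Z\to\{\pm1\}$. For a distribution $P$ on $\mathcal Z\times\{\pm1\}$, put
$$\Phi(P)=\inf_{f\in\mathcal F}P(f(z)\ne y).$$
A *task* is a distribution $P$ on $\mathcal X\times\{\pm1\}$, and $P_h$ denotes the law of $(h(x),y)$. For a distribution $Q$ over tasks, the error of a representation is
$$R_Q(h)=\mathbb E_{P\sim Q}\,\Phi(P_h).$$
In the *linear model*, $\mathcal H$ consists of all linear maps $\mathbb R^d\to\mathbb R^k$, and $\mathcal F$ consists of all affine halfspaces, including the two constant classifiers.

### 2.2 Task complexity

A metalearner receives $n$ i.i.d. examples from each of $t$ tasks drawn independently from $Q$. It outputs $\hat h\in\mathcal H$. Let $t(n,\varepsilon)$ be the least $t$ for which some metalearner achieves
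$$R_Q(\hat h)\le\inf_{h\in\mathcal H}R_Q(h)+\varepsilon$$
with probability at least $2/3$, for every $Q$. If there is no such $t$, we set $t(n,\varepsilon)=\infty$. Whenever $\alpha\in(0,2)$ is specified, we take $n=\lceil\varepsilon^{-\alpha}\rceil$ and $\Delta=\varepsilon^{\alpha-2}$.

## 3 Bias reduction techniques

This section presents the assumption, two lemmas, the base theorem, and the resulting algorithm.

**Assumption 1 (Polynomial growth).** There are constants $A$ and $k$ such that $\mathcal F$ induces at most $Am^k$ labelings on any $m\ge1$ points. We write $\bar k=\max\{k,2\}$.

By Sauer's lemma, this holds for every class of VC dimension $k$. It also holds for affine halfspaces in $\mathbb R^k$.

The first lemma shows that about $\sqrt{MK}$ examples can reproduce the characteristic function of a Poisson sample of expected size $M$, with bias $e^{-K}$.

**Lemma 1 (Extrapolation; proof in Appendix A.1).** There is an absolute constant $C$ with the following property. Let $M\ge3$, $K\ge\log M$ and $n\ge C(\sqrt{MK}+K)\log M$. There is a complex-valued statistic $U$ such that, for i.i.d. $\zeta_1,\dots,\zeta_n$ with any law on the unit circle,
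$$\big|\mathbb E\,U(\zeta_1,\dots,\zeta_n)-e^{M(\mathbb E\zeta_1-1)}\big|\le e^{-K},\qquad \log\|U\|_\infty\le C\Big(K+\frac{MK}{n}+\log n\Big)\log^2M .$$

Chaining expresses $\Phi$ as a minimum of sums along the paths of a tree. The second lemma approximates this minimum by terms that use few variables at each depth.

**Lemma 2 (Minimum over a tree; proof in Appendix A.2).** Consider a rooted tree with all leaves at depth $L$ and at most $B\ge2$ children per node. Let $V$ be its set of non-root nodes, and give each leaf $v$ an offset $b_v\in\mathbb R$. For $x\in\mathbb R^V$, let $\Psi(x)$ be
$$\min_{v\text{ leaf}}\Big(b_v+\sum_{w\in V\text{ on the path to }v}x_w\Big),$$
clipped to $[0,1]$. For every $\varepsilon\in(0,1/2)$ there is $g:\mathbb R^V\to[0,1]$ with $\|g-\Psi\|_\infty\le\varepsilon$ that is a finite sum of bounded measurable functions. Each summand depends, for every $s$, on at most $D^s$ variables of depth $s$, where $D=O(\sqrt B\log(LB^L/\varepsilon))$.

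Together they give the following estimator.

**Theorem 1 (The base theorem).** Suppose Assumption 1 holds, and fix $2\bar k/(\bar k+2)<\alpha<2$. For all sufficiently small $\varepsilon$ there is a real statistic $\hat\Phi$ of $n$ examples such that
$$\sup_P\big|\mathbb E_{S\sim P^n}\hat\Phi(S)-\Phi(P)\big|\le\frac\varepsilon4,\qquad \log\|\hat\Phi\|_\infty\le\Delta^{\bar k/2+o(1)}.$$

*Proof (sketch; full proof in Appendix A.3).* Half of the sample determines a tree of nets with about $\Delta^{\bar k}$ leaves. The same half estimates the remaining optimization near each leaf. We expand the function from Lemma 2 in a Fourier series, imagine evaluating it on a larger Poisson sample for each depth, and estimate the Fourier terms by Lemma 1. ∎

Let $S_1,\dots,S_t$ be the task samples, and let $h(S_i)$ be the result of applying $h$ to the inputs in $S_i$. Our algorithm is
$$\mathcal A:\qquad \hat h\in\arg\min_{h\in\mathcal H}\ \frac1t\sum_{i=1}^t\hat\Phi(h(S_i)).$$

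## 4 Learning guarantees

We analyze $\mathcal A$ first for finite representation classes and then for the linear model.

### 4.1 Finite representation classes

**Theorem 2 (Any VC class, upper bound).** Under the conditions of Theorem 1, every finite $\mathcal H$ satisfies
$$t(n,\varepsilon)\le\log(2|\mathcal H|)\,\exp\big(\Delta^{\bar k/2+o(1)}\big).$$

*Proof.* For each $h$, the objective of $\mathcal A$ is an average of i.i.d. variables whose mean is within $\varepsilon/4$ of $R_Q(h)$. Take $t\ge C\|\hat\Phi\|_\infty^2\log(2|\mathcal H|)/\varepsilon^2$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ all these averages are within $\varepsilon/4$ of their means. The minimizer then has excess error at most $\varepsilon$. ∎

Thus $\varepsilon^{-2\bar k/(\bar k+2)-o(1)}$ examples per task always suffice.

### 4.2 Linear representations

**Theorem 3 (Linear model, upper bound).** In the linear model, for every fixed $2\bar k/(\bar k+2)<\alpha<2$,
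$$t(n,\varepsilon)\le\mathrm{poly}(d)\,\exp\big(\Delta^{\bar k/2+o(1)}\big).$$

The proof, in Appendix B, replaces the union bound with a count of the values that $\hat\Phi(h(S_i))$ takes as $h$ varies.

## 5 Lower bounds

Throughout this section we consider the linear model with $d\ge2k$. The bounds also hold if $\mathcal H$ contains only the projections onto the first $k$ and the next $k$ coordinates.

Let $Q_0,Q_1$ be distributions over tasks on $\mathbb R^k\times\{\pm1\}$. We call them *$(n,\gamma,\delta)$-confusable* if:

- $|\mathbb E_{Q_0}\Phi(P)-\mathbb E_{Q_1}\Phi(P)|\ge\gamma$;
- the mixtures $\mathbb E_{Q_0}P^n$ and $\mathbb E_{Q_1}P^n$ have total variation distance at most $\delta$;
- every task in their supports has $|\mathbb E_Py|\le\gamma$.

**Lemma 3 (From estimation to metalearning; proof in Appendix C.1).** If an $(n,\gamma,\delta)$-confusable pair exists with $\gamma=48(k+1)\varepsilon$, then $t(n,\varepsilon)\ge1/(3\delta)$. If $\delta=0$, then $t(n,\varepsilon)=\infty$.

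To construct such pairs, we use families of tasks $\{P_\theta:\theta\in\mathbb R^N,\ \|\theta\|_2\le\rho\}$. Call a family *$\rho$-smooth* if $P_\theta$ is a polynomial of degree at most two in $\theta$, with signed measures as coefficients, and its complex extension satisfies
$$\|P_{\theta+i\varphi}\|_1\le1+\|\varphi\|_2^2/\rho^2\qquad(\|\theta\|_2\le\rho,\ \varphi\in\mathbb R^N).$$
Here $\|\cdot\|_1$ is the total variation norm.

**Lemma 4 (Moment matching in many coordinates; proof in Appendix C.2).** Let the family be $\rho$-smooth. Let $\pi_0,\pi_1$ be distributions on $[-2\tau,2\tau]$ with equal moments up to order $m$, where
$$64N\tau^2\le\rho^2,\qquad 192\,n\tau^2\le m\rho^2 .$$
For every nonempty $I\subseteq[N]$, with the other coordinates fixed anywhere in $[-2\tau,2\tau]$,
$$\Big\|\int P_\theta^n\;d(\pi_1-\pi_0)^{\otimes I}(\theta_I)\Big\|_1\le e^{-m|I|}.$$

### 5.1 Lower bounds from one parameter

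A single biased coin gives the following result. It is the lower bound for populations of coins [20, 21], transferred by Lemma 3.

**Theorem 4 (Every dimension; proof in Appendix C.3).** There is $c=c(k)>0$ such that $t(n,\varepsilon)=\infty$ when $n\le c/\varepsilon$, and $\log(3t(n,\varepsilon))\ge\lfloor c/(n\varepsilon^2)\rfloor$ for all $n$.

### 5.2 Lower bounds from many parameters

In higher dimensions, the errors of many halfspaces can be prescribed separately.

**Lemma 5 (Halfspaces encode a maximum; proof in Appendix C.4).** For every $k$ and all large $N$, there is a $\rho$-smooth family on $\mathbb R^k\times\{\pm1\}$ with $N$ parameters and $\rho^2=c_kN^{-1/k}(\log N)^{-k-1}$ such that
$$\Big|\Phi(P_\theta)-\tfrac12+\|\theta\|_\infty\Big|\le\frac{\|\theta\|_\infty}{N},\qquad|\mathbb E_{P_\theta}y|\le\frac{2\|\theta\|_\infty}{N}.$$

This yields a bound on the number of tasks and a bound on the number of examples per task.

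**Theorem 5 (Number of tasks; proof in Appendix C.5).** For fixed $2k/(k+1)\le\alpha<2$, we have $\log t(n,\varepsilon)\ge\Delta^{k/2-o(1)}$.

**Theorem 6 (Examples per task; proof in Appendix C.6).** For fixed $\alpha<3k/(2k+2)$, we have $t(n,\varepsilon)=\infty$ for all sufficiently small $\varepsilon$.

### 5.3 Comparisons

Theorems 3, 4 and 5 combine as follows.

**Corollary 1 (The optimal trade-off).** Fix $k$ and $d\ge2k$. Suppose either that $k\le2$ and $1<\alpha<2$, or that $k\ge3$ and $2k/(k+1)\le\alpha<2$. Then
$$t(n,\varepsilon)=\exp\big(\Delta^{\max\{1,k/2\}+o(1)}\big).$$

For $k\le2$, Theorems 3 and 4 also show that the least feasible $n$ is $\varepsilon^{-1+o(1)}$. For $k\ge3$, Theorem 6 shows that it is at least $\varepsilon^{-9/8+o(1)}$.

## 6 Discussions

**Relation to functional estimation.** Polynomial approximation and moment matching are standard tools for estimating nonsmooth functionals [13, 7]. Extrapolation to a larger sample appears in [17], and the best achievable error is estimated under distributional assumptions in [12]. The closest results concern populations of coins [20, 21], where $t$ coins tossed $n$ times each determine the distribution of biases to accuracy about $\max\{1/n,1/\sqrt{n\log t}\}$. There a task has one parameter, while here it is an arbitrary distribution.

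**Relation to approximate degree.** Expanding a function into products and approximating each product very accurately is an idea of Sherstov [19]. Lemma 2 is a polynomial form of nested search [8], built on the approximation of OR in [16]. The priors in Theorem 5 follow the one-sided composition arguments of [6, 18], and Theorem 6 uses the distinctness lower bound of [5].

**Limitations.** For $k\ge3$, the least feasible exponent $\alpha$ lies between $3k/(2k+2)$ and $2k/(k+2)$, and we do not determine it. We also do not show that Theorem 3 is tight for $k\ge3$ and $\alpha<2k/(k+1)$. The results are information-theoretic, treat $k$ as fixed, and require $\hat h\in\mathcal H$. They concern the data needed to choose the representation. Fitting a classifier to a new task still has its usual sample complexity.

## 7 Conclusions

For every VC class, additional tasks can replace a polynomial factor of the examples per task in agnostic metalearning. For halfspaces over linear representations, we determined the exponent of this exchange: for every $\alpha\ne1$ when $k\le2$, and for $\alpha\ge2k/(k+1)$ when $k\ge3$. The main remaining question is the least feasible number of examples per task in dimension three and above.

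## Broader Impact

This work is theoretical. It clarifies when collecting a little data from many sources can substitute for collecting more from each.

## References

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

[2] Y. Alon, S. Hanneke, S. Moran, and U. Shalit. On the ERM principle in meta-learning. arXiv preprint, 2024.

[3] J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

[4] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

[5] M. Bun, R. Kothari, and J. Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. *STOC*, 2018.

[6] M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Information and Computation*, 2015.

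[7] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[8] N. J. Cerf, L. K. Grover, and C. P. Williams. Nested quantum search and structured problems. *Physical Review A*, 2000.

[9] E. Gautier and Y. Kitamura. Nonparametric estimation in random coefficients binary choice models. *Econometrica*, 2013.

[10] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.

[12] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[13] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

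[14] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[15] A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

[16] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

[17] A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[18] A. A. Sherstov. Approximating the AND-OR tree. *Theory of Computing*, 2013.

[19] A. A. Sherstov. Algorithmic polynomials. *STOC*, 2018.

[20] K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

[21] R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

## Appendix A Bias reduction techniques

### A.1 Proof of Lemma 1

**Step 1: estimating a Chebyshev polynomial.** For $m\le b$, write
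$$T_m(1-2p)=\sum_{j=0}^bA_j\binom bjp^j(1-p)^{b-j}.$$
We claim that $|A_j|\le(b+1)e^{m^2/b}$. This bound appears in [21], and we include a proof. Substituting $p=-w^2/(1-w^2)$ gives
$$\sum_jA_j\binom bj(-w^2)^j=\tfrac12\big[(1+w)^{b+m}(1-w)^{b-m}+(1-w)^{b+m}(1+w)^{b-m}\big].$$
On the circle $|w|^2=R$, we have $|1\pm w|^2=(1+R)(1\pm s)$ for some $s\in[-1,1]$. The function $(1+s)^{(b+m)/2}(1-s)^{(b-m)/2}$ is largest at $s=m/b$, where it is at most $e^{m^2/b}$. Cauchy's estimate therefore gives
$$|A_j|\binom bjR^j\le(1+R)^be^{m^2/b}.$$
For $0<j<b$, take $R=j/(b-j)$. Then $\binom bjR^j/(1+R)^b$ is the modal probability of a binomial law, so it is at least $1/(b+1)$. Also $|A_0|=|A_b|=1$. This proves the claim.

Now take the multilinear extension of $x\mapsto A_{|x|}$ from $\{0,1\}^b$ to $[0,1]^b$. Evaluated at $b$ i.i.d. variables in $[0,1]$ with mean $p$, it is unbiased for $T_m(1-2p)$. It is bounded by $(b+1)e^{m^2/b}$.

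**Step 2: reduction to real parameters.** Let $\mathcal R=\{2^{-j}:0\le j\le\lceil\log_2M\rceil\}$, and let $r_0\le1/M$ be its smallest element. Put
$$\Gamma=\{-2,\ \pm ir_0\}\cup\{-r^2/4\pm ir:r\in\mathcal R\}.$$
Write a point of the unit circle as $\zeta=1-x+iy$, so that $0\le x\le2$ and $y^2\le2x$. If $|y|\le r_0$, then
$$\zeta-1=\frac x2(-2)+\frac{|y|}{r_0}(\pm ir_0).$$
Otherwise choose $r\in\mathcal R$ with $r/2<|y|\le r$. Then
$$\zeta-1=\Big(\frac x2-\frac{|y|r}8\Big)(-2)+\frac{|y|}r\Big(-\frac{r^2}4\pm ir\Big).$$
In both cases $\zeta-1=\sum_{\lambda\in\Gamma}a_\lambda(\zeta)\lambda$ with all $a_\lambda(\zeta)\in[0,1]$. Setting $p_\lambda=\mathbb Ea_\lambda(\zeta_1)$, we obtain
$$e^{M(\mathbb E\zeta_1-1)}=\prod_{\lambda\in\Gamma}e^{M\lambda p_\lambda}.$$
There are $O(\log M)$ factors, each of modulus at most one.

**Step 3: approximating a factor.** Expand $e^{M\lambda p}=\sum_{m\ge0}c_mT_m(1-2p)$ on $[0,1]$. The $c_m$ are the cosine coefficients of $\phi(\theta)=\exp(M\lambda\sin^2(\theta/2))$, so $|c_m|\le2$.

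Put $\omega=\min\{1,\sqrt{K/M}\}$. For $|\mathrm{Im}\,\theta|\le\omega$, write $\sin(\theta/2)=u+iv$. Then $|v|\le\omega$ and $|u+iv|^2\le2$. For $\lambda=-r^2/4\pm ir$,
$$\mathrm{Re}\big(\lambda(u+iv)^2\big)=-(ru/2\pm2v)^2+(4+r^2/4)v^2\le5\omega^2 .$$
For $\lambda=-2$ this real part is at most $2\omega^2$, and for $\lambda=\pm ir_0$ it is at most $2/M$. Hence $|\phi|\le e^{5K+2}$ on the strip. Shifting the contour gives $|c_m|\le2e^{5K+2-m\omega}$.

Since $K\ge\log M$, some $D=O(K/\omega)=O(\sqrt{MK}+K)$ satisfies
$$\sum_{m>D}|c_m|\le\frac{e^{-K}}{2|\Gamma|}.$$

**Step 4: the statistic.** Give each $\lambda$ its own block of $b=\lfloor n/|\Gamma|\rfloor\ge D$ observations. By Step 1, its truncated series has an unbiased estimator bounded by $2(D+1)(b+1)e^{D^2/b}$. Let $U$ be the product of these estimators. By independence, its bias is at most
$$\Big(1+\frac{e^{-K}}{2|\Gamma|}\Big)^{|\Gamma|}-1\le e^{-K}.$$
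The bound on $\|U\|_\infty$ follows from $D^2/b=O(|\Gamma|(MK/n+K))$. ∎

### A.2 Proof of Lemma 2

Put $\eta=\varepsilon/(LB^L)$. On $\{0,1\}^B$, consider
$$1-\left(\frac{T_j\big((B-|x|)/(B-1)\big)}{T_j\big(B/(B-1)\big)}\right)^2 .$$
This takes values in $[0,1]$, and it approximates OR within $\eta$ for some $j=O(\sqrt B\log(1/\eta))$. Let $q$ be its multilinear extension, which has degree at most $D=2j$. Then $q$ maps $[0,1]^B$ to $[0,1]$ and is 1-Lipschitz in each coordinate.

For a leaf $v$, let $G_v(\tau,x)=\mathbf 1[b_v\le\tau]$. For an internal node $v$, let
$$G_v(\tau,x)=q\big((G_w(\tau-x_w,x))_{w\text{ child of }v}\big),$$
padding with zeros if necessary. This approximates the indicator that some path strictly below $v$ has sum plus offset at most $\tau$. The worst error $e_s$ at depth $s$ satisfies $e_L=0$ and $e_s\le\eta+Be_{s+1}$. Thus $e_0\le\varepsilon$.

Each monomial of $q$ involves at most $D$ children. By induction, $G_v$ is a finite sum of bounded functions, each depending on $\tau$ and on at most $D^s$ variables lying $s$ levels below $v$, for every $s$. The function
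$$g(x)=1-\int_0^1G_{\mathrm{root}}(\tau,x)\,d\tau$$
has all the stated properties. ∎

### A.3 Proof of Theorem 1

Replacing $k$ by $\bar k$, assume $k\ge2$. It suffices to obtain bias $O(\varepsilon)$ for any $n=\Theta(\varepsilon^{-\alpha})$, with a bias constant that depends only on the integer $L$ below. We can then rescale $\varepsilon$.

Fix a large integer $L$, and put
$$\beta=\Delta^{1/(L-1)},\qquad\mu_s=\beta^{-s},\qquad K_*=(\beta\Delta)^{k/2},\qquad\Lambda=\log(1/\varepsilon).$$
The assumption on $\alpha$ gives $2-\alpha<1$ and $(2-\alpha)k/2<\alpha$. For large $L$ we therefore have $\mu_L\ge\varepsilon$ and $K_*\le n^{1-c}$ for some $c>0$. Constants and logarithmic powers below may depend on $L$.

**Step 1: the pilot sample.** Let $\hat P$ be the empirical law of the first $\lfloor n/2\rfloor$ examples. Write $\ell_f=\mathbf 1[f(z)\ne y]$ and $\hat d(f,f')=\hat P|\ell_f-\ell_{f'}|$.

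The relative VC inequalities [4, Theorem 5.1] imply the following for any class of sets with polynomial growth. With probability at least $1-\varepsilon$, every set $E$ in the class satisfies
$$|P(E)-\hat P(E)|\le C\Big(\sqrt{\hat P(E)\Lambda/n}+\Lambda/n\Big).$$
Apply this to the sets $\{\ell_f>\ell_{f'}\}$, and call the pilot *good* if the conclusion holds. We have $\mu_L/n=O(\varepsilon^2/\beta)$ and $\Lambda/n=o(\varepsilon)$. So, for small $\varepsilon$, a good pilot satisfies
$$P|\ell_f-\ell_{f'}|\le C(\hat d(f,f')+\varepsilon)\quad\text{for all }f,f',\tag{1}$$
$$|(P-\hat P)(\ell_f-\ell_{f'})|\le\varepsilon\quad\text{whenever }\hat d(f,f')\le\mu_L.\tag{2}$$
From now on we condition on the pilot.

**Step 2: the tree.** Form $\mathcal F_0$ by selecting one classifier for each attainable labeling of the pilot. Break all later ties by a fixed order on these labelings. For $s\in[L]$, let $\mathcal N_s\subseteq\mathcal F_0$ be a maximal set with pairwise distances greater than $\mu_s$. The packing lemma ([11]; [14, Lemma 5.14]) states that, under Assumption 1, a $\mu$-separated set has size $O(\mu^{-k})$. Thus $|\mathcal N_s|\le C\beta^{ks}$.

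Put $B=\lceil CL\beta^k\rceil$, and create one leaf for each element of $\mathcal N_L$. Given the nodes of depth $s\ge2$, assign each to a nearest element of $\mathcal N_{s-1}$. Split the nodes assigned to each element into as few groups of size at most $B$ as possible, and give each group a parent labeled by that element. The node counts satisfy $n_{s-1}\le|\mathcal N_{s-1}|+n_s/B$, so $n_s\le C(L-s+1)\beta^{ks}$. In particular $n_1\le B$, and we attach these nodes to a root. The tree has $\mathrm{poly}(1/\varepsilon)$ nodes.

Let $f_v$ be the label of $v$. Put $u_v=\ell_{f_v}$ at depth one, and $u_v=\ell_{f_v}-\ell_{f_{\mathrm{parent}(v)}}$ at greater depths. Give each leaf the offset
$$b_v=\min\{\hat P(\ell_f-\ell_{f_v}):f\in\mathcal F_0,\ \hat d(f,f_v)\le\mu_L\}.$$
Let $\Psi$ and $g$ be as in Lemma 2. The $u_v$ telescope along each path, and every $f\in\mathcal F$ is within $\mu_L$ of a leaf. For a good pilot, (1) and (2) therefore give
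$$\big|\Psi((Pu_v)_v)-\Phi(P)\big|\le\varepsilon,\qquad Pu_v^2\le C\mu_{s-1}\ \text{ at depth }s.\tag{3}$$
Note also that $\Psi$ is $L$-Lipschitz in the maximum norm.

**Step 3: a trigonometric polynomial.** Restrict $g$ to $[-\pi,\pi)^V$ and extend it periodically. Convolve each coordinate with the Fejér kernel of order $J=\lceil|V|/\varepsilon^3\rceil$, and call the result $\tilde g$. This kernel is a probability density with mass $O(1/(J\varepsilon))$ outside $[-\varepsilon,\varepsilon]$. Hence $0\le\tilde g\le1$ everywhere, and $|\tilde g-\Psi|\le(L+2)\varepsilon$ on $[-2,2]^V$.

Group the coordinates by depth as $x=(x_1,\dots,x_L)$. By Lemma 2,
$$\tilde g(x)=\sum_{\xi\in\Xi_1\times\dots\times\Xi_L}a_\xi\prod_{s=1}^Le^{i\langle\xi_s,x_s\rangle},\qquad|a_\xi|\le1.$$
Here $\Xi_s$ consists of the integer vectors on the depth-$s$ nodes with entries in $[-J,J]$ and at most $D^s$ nonzero entries. Thus $\log|\Xi_s|=\tilde O(\beta^{ks/2})$.

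**Step 4: Poisson samples.** These samples are used only in the analysis. Put $M_s=\mu_{s-1}\Lambda^2/\varepsilon^2$. Independently for each $s$, draw a Poisson$(M_s)$ number of examples from $P$. For $v$ of depth $s$, let $X_v$ be the sum of $u_v$ over these examples, divided by $M_s$.

For a good pilot, (3) and Bernstein's inequality give
$$\Pr(|X_v-Pu_v|>\varepsilon)\le2\exp\Big(-\frac{M_s\varepsilon^2}{2(C\mu_{s-1}+\varepsilon)}\Big)\le2e^{-c\Lambda^2}.$$
A union bound over $V$ now yields
$$|\mathbb E\tilde g(X)-\Phi(P)|=O(L\varepsilon).\tag{4}$$
For every pilot, and every $\xi_s\in\Xi_s$,
$$\chi_s(\xi_s):=\mathbb Ee^{i\langle\xi_s,X_s\rangle}=e^{M_s(P\zeta-1)},\qquad\text{where }\zeta=\exp\Big(\frac i{M_s}\sum_v\xi_{s,v}u_v\Big).$$

**Step 5: the estimator.** Put $K_s=\log(|\Xi_s|M_s/\varepsilon)$. Since $k\ge2$ and $\beta^L=\beta\Delta$,
$$K_s=\tilde O(K_*),\qquad M_sK_s=\tilde O\big(\beta^{1+s(k/2-1)}\varepsilon^{-2}\big)=\tilde O(K_*n).$$
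Split the examples outside the pilot into $L$ blocks of size $\Theta(n)$. Because $K_*\le n^{1-c}$, Lemma 1 applies to block $s$ with parameters $(M_s,K_s)$. It gives statistics $U_s(\xi_s)$ whose biases $e_s(\xi_s)=\mathbb EU_s(\xi_s)-\chi_s(\xi_s)$ and magnitudes satisfy
$$\sum_{\xi_s\in\Xi_s}|e_s(\xi_s)|\le\varepsilon,\qquad\log\|U_s(\xi_s)\|_\infty=\tilde O(K_*).$$
Define
$$\hat\Phi=\mathrm{Re}\sum_\xi a_\xi\prod_{s=1}^LU_s(\xi_s).$$
Then $\log\|\hat\Phi\|_\infty=\tilde O(K_*)$.

**Step 6: the bias.** By independence, the conditional mean of the sum defining $\hat\Phi$ is $\sum_\xi a_\xi\prod_s(\chi_s(\xi_s)+e_s(\xi_s))$. Expand the product according to the set $I\subseteq[L]$ of depths at which $e_s$ is chosen. The term for $I$ is
$$\sum_{\xi_I}\ \prod_{s\in I}e_s(\xi_s)\Big[\sum_{\xi_{I^c}}a_\xi\prod_{s\notin I}\chi_s(\xi_s)\Big].$$
The bracket is a Fourier coefficient of the function $x_I\mapsto\mathbb E\tilde g(x_I,X_{I^c})$. That function takes values in $[0,1]$, so the bracket has modulus at most one. The term for $I$ is therefore at most $\varepsilon^{|I|}$ in modulus, and the term for $I=\emptyset$ equals $\mathbb E\tilde g(X)$.

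Thus, for every pilot, the conditional mean of $\hat\Phi$ is within $(1+\varepsilon)^L-1$ of $\mathbb E\tilde g(X)\in[0,1]$. Bad pilots contribute $O(\varepsilon)$ to the bias, and good pilots contribute $O(L\varepsilon)$ by (4). Finally, $K_*=\Delta^{kL/(2(L-1))}$, and $L$ can be taken arbitrarily large. ∎

## Appendix B Learning guarantees

*Proof of Theorem 3.* We specify the selection rule in Step 2 of Appendix A.3. Given a labeling $\sigma$ of the pilot, run in a fixed order through the sets $I$ of at most $k+1$ pilot points whose vectors $(z_j,1)$ are linearly independent. For each $I$, compute the minimum-norm solution of $\langle w,(z_j,1)\rangle=\sigma_j$ for $j\in I$. Select the first solution that induces $\sigma$ on the whole pilot.

This succeeds whenever $\sigma$ is attainable. Indeed, the minimum-norm solution of all the inequalities $\sigma_j\langle w,(z_j,1)\rangle\ge1$ lies in the span of its active constraints, so it is among the candidates.

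For a fixed sample $S$, the value $\hat\Phi(h(S))$ is determined by at most $2^n(n+1)$ bits. They record, for each $\sigma$, whether it is attainable and how the selected halfspace labels the $n$ points. For fixed $k$, each bit is computed from the $dk$ entries of $h$ with $\mathrm{poly}(n,d)$ arithmetic operations and comparisons.

By [10], a class with $p$ real parameters whose membership test uses $T$ such operations has VC dimension $O(pT)$. The bits, viewed as functions of $(S,\sigma,\text{index})$ parametrized by $h$, therefore form a class of VC dimension $v=\mathrm{poly}(n,d)$. By Sauer's lemma, the vector $(\hat\Phi(h(S_i)))_{i\le t}$ takes at most $(t2^n(n+1)+1)^v$ values. In particular, the minimum defining $\mathcal A$ is attained.

Symmetrization and the maximal inequality for finite classes give
$$\mathbb E\sup_h\Big|\frac1t\sum_i\hat\Phi(h(S_i))-\mathbb E\hat\Phi(h(S_1))\Big|\le C\|\hat\Phi\|_\infty\sqrt{\frac{v(n+\log t)}t}.$$
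This is at most $\varepsilon/12$ for some $t$ of the stated size. By Markov's inequality, the supremum is at most $\varepsilon/4$ with probability at least $2/3$. We conclude as in Theorem 2. ∎

## Appendix C Lower bounds

### C.1 Proof of Lemma 3

Use only the first $2k$ coordinates, and write $\mathbb R^{2k}=E_1\oplus E_2$ for the two blocks. A representation permits exactly the halfspaces whose normals lie in its row space $W\subseteq\mathbb R^{2k}$, where $\dim W\le k$. Put $\phi_b=\mathbb E_{Q_b}\Phi(P)$, and assume $\phi_1\ge\phi_0+\gamma$.

We use one elementary fact. Suppose a feature equals $a+G$, where $G$ is a centered Gaussian with standard deviation at least $s$, independent of $(a,y)$. The laws of $(a+G,y)$ and $(G,y)$ are within total variation distance $\mathbb E\min\{1,|a|/s\}$. So every classifier of this feature has error at least
$$\tfrac12(1-|\mathbb Ey|)-\mathbb E\min\{1,|a|/s\}.\tag{5}$$
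In this proof, $o(1)$ refers to a noise level $\sigma\to\infty$ and is uniform in $W$.

**Anchor tasks.** Choose $k+1$ unit vectors in each $E_i$, any $k$ of which are linearly independent. Any $k+1$ of these $2k+2$ *anchors* that meet both blocks are linearly independent. Linear independence is stable under small perturbations. Hence there is $\omega>0$ with the following property: if $k+1$ anchors lie within distance $\omega$ of $W$, then they all belong to one $E_i$, and every unit vector in $W$ has an $E_i$-component of norm at least $1/2$. In that case we say that $W$ is *attached* to $E_i$. No anchor of the other block is then within $\omega$ of $W$.

The task for an anchor $w$ has uniform $y$ and $x=yw+\sigma G$, with $G$ standard Gaussian on $w^\perp$. If $w\in W$, its best error is zero. If $\mathrm{dist}(w,W)>\omega$, its best error is at least $1/2-o(1)$ by (5).

**Test tasks.** To *place* a task $P$ in $E_j$, draw the $E_j$-component and the label from $P$, and fill the other block with independent $N(0,\sigma^2I)$ noise. Conditioning on the noise shows that every halfspace has error at least $\Phi(P)$. If $W$ is attached to the other block, (5) and dominated convergence show that the best error, averaged over either $Q_b$, is at least $(1-\gamma)/2-o(1)$.

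**Two worlds.** Put $p=1/(16(k+1))$. World $i\in\{1,2\}$ draws:

- a uniformly random anchor task, with probability $1-2p$;
- a task from $Q_0$ placed in $E_i$, with probability $p$;
- a task from $Q_1$ placed in $E_{3-i}$, with probability $p$.

In world $i$, projection onto $E_i$ has error at most $(1-2p)/4+p(\phi_0+1/2)$. A subspace attached to $E_{3-i}$ has error at least
$$(1-2p)/4+p\big(\phi_1+(1-\gamma)/2\big)-o(1),$$
so its excess error is at least $p\gamma/2-o(1)$. An unattached subspace is close to at most $k$ anchors. Its excess error is at least
$$\frac{1-2p}{4(k+1)}-p-o(1)\ge2p-o(1).$$

Since $\varepsilon=p\gamma/3$, for large $\sigma$ every successful output in world $i$ is attached to $E_i$. A successful metalearner therefore identifies the world with probability at least $2/3$. The data in the two worlds have total variation distance at most $t\delta$, so $t\delta\ge1/3$. ∎

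### C.2 Proof of Lemma 4

Fix a test function $T$ with $|T|\le1$, and let $F(\theta_I)=\int T\,dP_\theta^n$. This is a polynomial. On the complex polydisc $|\theta_j|\le8\tau$, $j\in I$, we have $\|\mathrm{Re}\,\theta\|_2\le8\tau\sqrt N\le\rho$. Smoothness gives
$$|F|\le\exp(64n\tau^2|I|/\rho^2)\le e^{m|I|/3}.$$
By Cauchy's estimate, the coefficient of $\prod_j\theta_j^{\nu_j}$ is at most $e^{m|I|/3}\prod_j(8\tau)^{-\nu_j}$ in modulus. The $\nu$-th moment of $\pi_1-\pi_0$ vanishes for $\nu\le m$, and it is at most $2(2\tau)^\nu$ in modulus otherwise. Therefore
$$\Big|\int F\,d(\pi_1-\pi_0)^{\otimes I}\Big|\le\Big(2e^{m/3}\sum_{\nu>m}4^{-\nu}\Big)^{|I|}\le e^{-m|I|}.\qquad∎$$

### C.3 Proof of Theorem 4

Let $z$ be uniform on $\{\pm e_1\}$, and let $y=z_1$ with probability $1/2+\theta$, independently of $z$. Then $\Phi(P_\theta)=1/2-|\theta|$ and $\mathbb Ey=0$. For $|\theta|\le1/4$,
$$\|P_{\theta+i\varphi}\|_1=|\tfrac12+\theta+i\varphi|+|\tfrac12-\theta-i\varphi|\le1+4\varphi^2.$$
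So this family is $1/4$-smooth.

By Bernstein's theorem on approximating $|x|$ and duality [13, 7], for each $m\ge1$ there are two distributions on $[-1,1]$ with equal moments up to order $m$ whose means of $|x|$ differ by at least $c_0/m$. Scale them by $\tau=48(k+1)\varepsilon m/c_0$ and use them as laws of $\theta$. This gives the gap required in Lemma 3.

If $n\le c_1/\varepsilon$ for a small $c_1$, take $m=n$. Then $\tau\le1/4$, and $\delta=0$ because $P_\theta^n$ has degree $n$ in $\theta$.

Otherwise take $m=\lfloor c_2/(n\varepsilon^2)\rfloor$; there is nothing to prove if $m=0$. For small enough $c_2$, both conditions of Lemma 4 hold, so $\delta\le e^{-m}$. Lemma 3 finishes both cases. ∎

### C.4 Proof of Lemma 5

Let $\nu$ be the uniform probability measure on the sphere $\mathbb S^k\subset\mathbb R^{k+1}$. Define
$$(Hv)(w)=\int v(x)\,\mathrm{sgn}\langle w,x\rangle\,d\nu(x).$$
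By the Funk–Hecke formula (see [9]), $H$ multiplies spherical harmonics of degree $2j+1$ by
$$C_k(-1)^j\frac{1\cdot3\cdots(2j-1)}{k(k+2)\cdots(k+2j)}.$$
This has modulus $\Theta((2j+1)^{-(k+1)/2})$. Hence, on odd polynomials of degree at most $J$, the inverse $H^{-1}$ has $L^2(\nu)$ operator norm $O(J^{(k+1)/2})$.

**Prescribing the errors.** For $a=cN^{-1/k}$, choose unit vectors $w_0=e_{k+1},w_1,\dots,w_N$ whose lines make pairwise angles greater than $2a$. For odd $J$, put
$$q(s)=\frac{T_J(s/\cos a)}{T_J(1/\cos a)}.$$
Then $q$ is odd, $q(1)=1$, and $|q|\le1$ on $[-1,1]$. For $|s|\le\cos a$ we have $|q(s)|\le2e^{-Ja}$. Choose $J=O(N^{1/k}\log N)$ so that this is at most $N^{-2}$.

Let $g_\theta(w)=\sum_{j=1}^N\theta_jq(\langle w,w_j\rangle)$. The double caps of radius $a$ around the lines are disjoint, so each has measure at most $1/N$. It follows that
$$\Big|\max_wg_\theta(w)-\|\theta\|_\infty\Big|\le\frac{\|\theta\|_\infty}N,\qquad|g_\theta(w_0)|\le\frac{\|\theta\|_\infty}N,\qquad\|g_\theta\|_{L^2}\le\frac{2\|\theta\|_2}{\sqrt N}.\tag{6}$$
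The function $v_\theta=H^{-1}g_\theta$ is linear in $\theta$. With $\rho$ as in the lemma and $c_k$ small enough, $\|v_\theta\|_{L^2}\le\|\theta\|_2/(4\rho)$.

**The tasks.** Put $\psi_\theta(x,y)=\frac12+2yv_\theta(x)$. With respect to the uniform probability measure on $\mathbb S^k\times\{\pm1\}$, take the density
$$\psi_\theta^2+1-\int\psi_\theta^2 .$$
For $\|\theta\|_2\le\rho$ we have $\int\psi_\theta^2=\frac14+4\|v_\theta\|_{L^2}^2\le\frac12$. So this is a probability density, and it is quadratic in $\theta$. Its only term that is odd in $y$ is $2yv_\theta(x)$. The classifier $\mathrm{sgn}\langle w,x\rangle$ therefore has error $\frac12-g_\theta(w)$.

Let $P_\theta$ be the image of this law under
$$(x,y)\mapsto(x_{1:k}/x_{k+1},\ y\,\mathrm{sgn}\,x_{k+1}).$$
This map identifies the classifiers above with the affine halfspaces of $\mathbb R^k$ and preserves their errors. The constant classifiers correspond to $\pm w_0$. The two inequalities of the lemma now follow from (6).

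**Smoothness.** At $\theta+i\varphi$, write $\psi=\psi_1+i\psi_2$. In $L^2$ norm, $\|\psi_1\|^2\le1/2$ and $\|\psi_2\|^2\le\|\varphi\|_2^2/(4\rho^2)$. The number $1-\int\psi^2$ has real part $r=1-\|\psi_1\|^2+\|\psi_2\|^2\ge1/2$. Its squared imaginary part is at most $2\|\psi_2\|^2$, so its modulus is at most $r+2\|\psi_2\|^2$. Hence
$$\|P_{\theta+i\varphi}\|_1\le\int|\psi|^2+\Big|1-\int\psi^2\Big|\le1+4\|\psi_2\|^2\le1+\|\varphi\|_2^2/\rho^2.\qquad∎$$

### C.5 Proof of Theorem 5

**A moment-matched pair.** For each $m\ge1$ there are distributions $\pi_0^m,\pi_1^m$ with equal moments up to order $m$ and the following supports. The first is supported on $[-1,1]$. The second has mass at least $1/2$ at $x_m^*=1+1/m^2$, and the rest of its mass lies in $[-1,1]$.

To construct them, let $l_j$ be the Lagrange weights for evaluating a degree-$m$ polynomial at $x_m^*$ from the nodes $x_j=\cos(j\pi/m)$, $0\le j\le m$. Their signs alternate, so $\sum_j|l_j|=T_m(x_m^*)\le\cosh\sqrt2<3$. Also $\sum_jl_j=1$. The measures
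$$\sum_jl_j^+\delta_{x_j}\qquad\text{and}\qquad\delta_{x_m^*}+\sum_jl_j^-\delta_{x_j}$$
have equal moments up to order $m$, and their common mass is at most 2. Normalizing them gives the pair.

**The priors.** Fix a small $\eta>0$, and put
$$N=\lceil\Delta^{k-\eta}\rceil,\quad m=\lceil\log N\rceil+1,\quad D=\big\lfloor\sqrt{(N-1)/12}\big\rfloor,\quad\gamma=48(k+1)\varepsilon,\quad\tau=8m^2\gamma.$$
Use the family of Lemma 5, and let $\pi_b$ be $\pi_b^m$ scaled by $\tau$. A task from $Q_b$ is generated as follows:

1. Draw $x\sim\pi_b^D$, and set $p=(x_D^*-x)/(x_D^*+1)\in[0,1]$.
2. Draw $\theta_1,\dots,\theta_{N-1}$ independently from $\pi_0+p(\pi_1-\pi_0)$.
3. Set $\theta_N=\tau$, and output $P_\theta$.

**The gap.** The norm $\|\theta\|_\infty$ is either $\tau$ or $\tau(1+1/m^2)$. Under $Q_1$, we have $p=0$ with probability at least $1/2$, and the norm is then $\tau$. Under $Q_0$, we always have $p\ge1/(3D^2)$. The norm is then $\tau$ with probability at most
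$$\exp\big(-(N-1)/(6D^2)\big)\le e^{-2}<1/4.$$
By Lemma 5, the means of $\Phi$ differ by at least $\tau/(4m^2)-4\tau/N$, which is at least $\gamma$ for small $\varepsilon$. Every task also has $|\mathbb Ey|\le4\tau/N\le\gamma$.

**The distance.** We have $n\tau^2=\tilde O(1/\Delta)$ and $\rho^2=\tilde\Omega(\Delta^{-1+\eta/k})$. The condition $\alpha\ge2k/(k+1)$ gives $N\le n$. For small $\varepsilon$, both conditions of Lemma 4 therefore hold. In particular, every $\theta$ above satisfies $\|\theta\|_2\le\rho$.

Expanding the product prior gives
$$\mathbb E_{Q_b}P_\theta^n=\sum_{I\subseteq[N-1]}\mathbb E_{Q_b}\big[p^{|I|}\big]\int P_\theta^n\,d(\pi_1-\pi_0)^{\otimes I}\,d\pi_0^{\otimes([N-1]\setminus I)}.$$
The terms with $|I|\le D$ are the same for both values of $b$. By Lemma 4, the remaining terms give
$$\delta\le\sum_{j>D}(Ne^{-m})^j\le e^{-D}.$$
Lemma 3 yields $\log(3t(n,\varepsilon))\ge D=\Omega(\Delta^{(k-\eta)/2})$. Since $\eta$ was arbitrary, the theorem follows. ∎

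### C.6 Proof of Theorem 6

We use the distinctness lower bound of [5]. Fix $\kappa\ge2$. For a list $s\in[R]^R$, let $c_j$ be the number of occurrences of $j$. Any polynomial in the indicators $\mathbf 1[s_i=j]$ that approximates $\mathbf 1[\max_jc_j\ge\kappa]$ within $1/3$ on all lists has degree at least $R^{3/4-1/(2\kappa)-o(1)}$.

Put $N=\lceil\varepsilon^{-2k/(k+1)+\eta}\rceil$ and $R=N-1$. Since $\alpha<3k/(2k+2)$, we can fix $\eta>0$ small and $\kappa$ large so that this degree exceeds $n$ for small $\varepsilon$. By linear programming duality, there are two distributions on lists that agree on all polynomials of degree at most $n$, and whose probabilities of $\max_jc_j\ge\kappa$ differ by at least $2/3$.

Let $\gamma=48(k+1)\varepsilon$ and $\tau=12\sqrt\kappa\,\gamma$. Draw a list from either distribution, and set
$$\theta_j=\pm\tau\sqrt{c_j}\quad(j\le R),\qquad\theta_N=\tau\sqrt\lambda,$$
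with independent uniform signs and a fixed $\lambda\in\{\kappa-1,\kappa\}$. The choice of $N$ gives $\|\theta\|_2^2\le\tau^2(N+\kappa)\le\rho^2$ for small $\varepsilon$. So Lemma 5 supplies a task $P_\theta$.

The law $P_\theta^n$ has degree at most $2n$ in $\theta$. Averaging over the signs leaves a polynomial of degree at most $n$ in the counts. The two mixtures are therefore identical, and $\delta=0$.

Changing $\lambda$ from $\kappa-1$ to $\kappa$ increases $\|\theta\|_\infty$ by exactly
$$\tau\big(\sqrt\kappa-\sqrt{\kappa-1}\big)\,\mathbf 1[\max_jc_j<\kappa].$$
So, for one of the two choices of $\lambda$, the means of $\|\theta\|_\infty$ differ by at least $\tau/(6\sqrt\kappa)=2\gamma$. Since $\|\theta\|_\infty\le\tau\sqrt N$, both error terms in Lemma 5 are $o(\gamma)$. The pair is thus $(n,\gamma,0)$-confusable, and Lemma 3 gives $t(n,\varepsilon)=\infty$. ∎
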